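\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Structure: Optimal Robustness for Models with Structured Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-valued labels that are Lipschitz on a data set can be fitted by a model with the same Lipschitz constant, whatever metric bounds the adversary.
We determine how much is lost when the outputs lie in an arbitrary metric space.
For randomized models and expected output distance, the worst-case loss on $N$ examples is $\Theta(\log N/\log\log N)$.
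The upper bound has been known since 2003, and the best lower bound we know of was $\Omega(\log^{2/3}N)$.
Our matching lower bound holds for every model, regardless of its architecture or running time.
It also settles the integrality gap of the metric relaxation of the 0-extension problem.
The hard task is to reconstruct an $n$-pixel quantized image from linear measurements under an $\ell_\infty$ attack.
For this task, the optimal loss is $\Theta(n/\sqrt q)$ if the model may average $q\le n$ valid images, and the loss is $\Omega(n/\log 2q)$ if it returns a weighted list of $q$ images.
\end{abstract}

\section{Introduction}
Certified defenses were first developed for classifiers~\cite{cohen} and for models with real-valued outputs~\cite{chiang}.
Kumar and Goldstein~\cite{kg} extended them to outputs in any metric space, such as images, sets and sentences.
Their center smoothing procedure bounds the change in the output under an $\ell_2$ perturbation of the input, and they ask about more general threat models.
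This raises a question that comes before the design of any defense: when both metrics are arbitrary, how robust can an accurate model be?

The data impose an obvious limit.
If two examples are close and have distant outputs, then no model is accurate and robust on both.
For real-valued outputs this is the only limit, because a Lipschitz function on the data extends to the entire input space with the same constant~\cite{mcshane}.
Structured outputs behave differently, since there may be no valid output between two valid outputs.
In particular, a deterministic Lipschitz map from $\R^k$ to a discrete set is constant.
We therefore let the model $F$ depend on a random seed, as smoothed models do, and ask that
\begin{equation}\label{eq:robust}
\E\, d(F(x),F(x'))\le K\rho(x,x')\qquad\text{for all inputs }x,x'.
\end{equation}
Here $\rho$ measures the attack, $d$ compares outputs, and both evaluations use the same seed.
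Markov's inequality turns~\eqref{eq:robust} into a certificate: an attack of size $\epsilon_1$, chosen independently of the seed, moves the output by at most $K\epsilon_1/\alpha$ with probability at least $1-\alpha$.
We call the best $K$ that can be guaranteed for $1$-Lipschitz data the \emph{price of structure}.

\textbf{Our contributions:}
We prove that the price of structure for $N$ examples is $\Theta(\log N/\log\log N)$ (theorem~\ref{thm:price}).
The new part is the lower bound.
It comes from an explicit image reconstruction task, and it holds even if the error on clean inputs may be a fixed fraction of the diameter of the output space.
For this task we also determine the benefit of averaging $q$ outputs, up to a constant factor (theorem~\ref{thm:recon}).
Under earth mover distance, lists of $q$ outputs gain at most a factor $O(\log 2q)$ (theorem~\ref{thm:lists}).
As consequences, we obtain a tight bound for the analogous $\ell_2$ task and close the integrality gap of 0-extension (section~\ref{sec:apps}).

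The proof uses three observations.
An accurate model, viewed as a function of the true image, has average divergence of order $n$.
A model with discrete outputs changes only by jumps, and the derivative at a jump has rank one, so its total variation must be of order $n$ as well.
Finally, a sparse expander supplies a distribution of attacks that crosses every decision boundary at a constant rate, whatever its orientation.
A random Euclidean attack achieves only the rate $1/\sqrt n$.

\textbf{Related Work:}
Fitting data subject to~\eqref{eq:robust} is the rounding problem for the metric relaxation of 0-extension~\cite{karzanov}.
C\u{a}linescu, Karloff and Rabani~\cite{ckr} proved the bounds $O(\log N)$ and $\Omega(\sqrt{\log N})$.
Fakcharoenphol, Harrelson, Rao and Talwar~\cite{fhrt} improved the first to $O(\log N/\log\log N)$.
Schwartz and Tur~\cite{st} improved the second to $\Omega(\log^{2/3}N)$, which is the closest earlier result.
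Like them, we combine expanders of high girth with random gluing.
Their analysis is topological, whereas ours rests on a divergence identity for Euclidean outputs.

For outputs in a normed space, the question becomes the classical Lipschitz extension problem~\cite{jl,jls,ln,nr}.
From Johnson and Lindenstrauss~\cite{jl} we take the idea of placing the data on a net of a badly complemented Euclidean subspace and differentiating the extension.
Replacing a vertex of high degree by an expander is a standard device~\cite{py}, and our rounding procedure is a version of the projection onto a skeleton due to Federer and Fleming~\cite{ff}.

In the robustness literature, impossibility results such as that of Yang et al.~\cite{yang} concern randomized smoothing, while ours applies to all models.
When inputs and outputs both range over entire Euclidean spaces, Kirszbraun's theorem shows that nothing is lost, and norm-constrained networks can approximate the resulting models~\cite{goujon,murari}.

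\section{Preliminaries and Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.
The letters $c,C,n_0$ denote positive universal constants.
Let $(X,\rho)$ and $(M,d)$ be metric spaces.
A \emph{data set} is a $1$-Lipschitz map $f:S\to M$ on a finite set $S\subseteq X$.
A \emph{model} is a family $(F(x))_{x\in X}$ of $M$-valued random variables on one probability space.
It is \emph{$K$-robust} if it satisfies~\eqref{eq:robust}, and it \emph{fits} $f$ if $F(x)=f(x)$ almost surely for each $x\in S$.
The price of structure $\Lambda(N)$ is the infimum of those $K$ for which every data set with $|S|\le N$, in any pair of metric spaces, is fitted by a $K$-robust model.

Throughout, $\E_v$ denotes expectation over a uniform $v\in\{-1,0,1\}^n$.
For $a\in\R^n$, the variable $W=\langle a,v\rangle$ has $\E W^2=\frac23|a|^2$ and $\E W^4\le3(\E W^2)^2$.
H\"older's inequality then gives
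\begin{equation}\label{eq:khin}
\E_v|\langle a,v\rangle|\ge |a|/3 .
\end{equation}

\subsection{Randomized Rounding}
We use two known results about a finite metric space $(X,\rho)$ and a subset $S$.

\begin{fact}[\cite{fhrt}]\label{fact:fhrt}
If $|S|\le N$ and $N\ge3$, there is a random map $R:X\to S$ that fixes $S$ pointwise and satisfies $\E\rho(Rx,Rx')\le C\frac{\log N}{\log\log N}\rho(x,x')$ for all $x,x'\in X$.
\end{fact}

\begin{fact}[\cite{gnr,egk}]\label{fact:tree}
If $|S|\ge2$, there are a random weighted tree $T$ with vertex set $S$ and a random map $R:X\to S$ that fixes $S$ pointwise, such that $d_T\ge\rho$ on $S$ and $\E\, d_T(Rx,Rx')\le C\log|S|\cdot\rho(x,x')$ for all $x,x'\in X$.
\end{fact}

Fact~\ref{fact:fhrt} extends to infinite $X$.
Indeed, the set of laws on $S^X$ is compact, each required condition is closed, and any finitely many of the conditions can be met.
Taking $F=f\circ R$ gives
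\begin{equation}\label{eq:upper}
\Lambda(N)\le C\log N/\log\log N .
\end{equation}

\subsection{Functions of Bounded Variation}
Let $Q\subset\R^n$ be an open cube and $Z$ a finite-dimensional normed space.
A function $G\in L^1(Q;Z)$ has bounded variation, written $G\in BV$, if its distributional derivative $DG$ is a finite measure.
In that case $DG=A\,|DG|$, where $|DG|$ is the total variation measure and $A(\xi):\R^n\to Z$ is linear.
We use the following standard results.

\begin{fact}[{\cite[Theorems 3.23 and 3.78, Proposition 3.92]{afp}}]\label{fact:bv}
\leavevmode
\begin{enumerate}
\item[(a)] A sequence with bounded $L^1$ norms and bounded total variations has a subsequence that converges in $L^1$ to a function in $BV$.
\item[(b)] At $|DG|$-almost every point, either $G$ has an approximate limit $\tilde G$, or it has approximate limits $G^+$ and $G^-$ on the two sides of a hyperplane. In the second case the range of $A$ is spanned by $G^+-G^-$.
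\item[(c)] If $u\in BV$ is real-valued and $t\in\R$, then $|Du|$ vanishes on the set where $u$ has approximate limit $t$.
\end{enumerate}
\end{fact}

\section{The Price of Structure}
Our main result is that bound~\eqref{eq:upper} is optimal.

\begin{theorem}\label{thm:price}
$\Lambda(N)=\Theta(\log N/\log\log N)$.
The lower bound holds with $\ell_\infty$ inputs and with outputs in a finite subset of Euclidean space.
\end{theorem}

The hard instance is the following \emph{reconstruction task}.
Let $Y=\{0,1,\dots,n\}^n$, with the Euclidean distance, be the set of $n$-pixel images with $n+1$ gray levels.
Its diameter is $n^{3/2}$.
Take a $\frac12$-net of the unit sphere of $\R^n$ with $k\le5^n$ points, and let $H$ be the $k\times n$ matrix whose rows are twice these points.
Then
\begin{equation}\label{eq:H}
|u|\le\|Hu\|_\infty\le2|u|\qquad\text{for all }u\in\R^n .
\end{equation}
The inputs are measurement vectors in $(\R^k,\|\cdot\|_\infty)$, and the data set is $f(Hy)=y$ for $y\in Y$.
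Call a model $F$ with outputs in $\R^n$ \emph{accurate} if
\[\E|F(Hy)-y|\le\eta:=n^{3/2}/400\qquad\text{for all }y\in Y.\]

A set $\Gamma\subseteq\R^n$ is \emph{$q$-thin} if it is a finite union of affine subspaces of dimension at most $q-1$.
The set $Y$ is $1$-thin, which covers any defense that returns one of the outputs of a $Y$-valued base model.
The weighted averages of $q$ images from $Y$ lie in a $q$-thin set.
So does the range of any ReLU decoder with $q-1$ latent variables.

\begin{theorem}\label{thm:recon}
Let $n\ge n_0$ and $1\le q\le n$, and consider the reconstruction task.
\begin{enumerate}
\item[(a)] Every accurate $K$-robust model with outputs in a fixed $q$-thin set has $K\ge cn/\sqrt q$.
\item[(b)] There is an accurate $(3n/\sqrt q)$-robust model each of whose outputs is a convex combination of at most $q$ points of $Y$. For $q=1$ it fits the data.
\end{enumerate}
\end{theorem}

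Thus each pixel on its own can be recovered with constant $1$, an unquantized image with constant $\sqrt n$, and a valid image only with a constant of order $n$.

\begin{proof}[Proof of theorem~\ref{thm:price}]
For large $N$, let $n$ be the largest integer with $(n+1)^n\le N$.
Then $n\ge c\log N/\log\log N$.
Apply theorem~\ref{thm:recon}(a) with $q=1$ and output space $Y$, and combine it with~\eqref{eq:upper}.
\end{proof}

\subsection{Constructing the Attacks}
We want attacks of unit size that change the underlying image by a random $v\in\{-1,0,1\}^n$, although $|v|$ is typically of order $\sqrt n$.
Allowing every such move at every input would shorten the distances between the data points.
We avoid this by giving each input a hidden state in which at most one move is available.

\begin{lemma}\label{lem:graph}
For $n\ge n_0$ there is an $18$-regular graph with vertex set $V$ and a matching of directed \emph{moving} edges, labeled by vectors $v_e\in\{-1,0,1\}^n$, with the following properties. The remaining edges are called \emph{resting}.
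\begin{enumerate}
\item[(a)] Every vector of $\{-1,0,1\}^n$ labels at least $|V|/(8\cdot3^n)$ moving edges.
\item[(b)] Along any walk with $\ell$ edges, the sum of the labels of the moving edges, signed by the direction of travel, has Euclidean norm at most $12(\ell+n)$.
\item[(c)] Every $u:V\to\R$ with mean $\bar u$ satisfies $\sum_{b\in V}|u(b)-\bar u|\le\sum_{bb'\text{ resting}}|u(b)-u(b')|$.
\end{enumerate}
\end{lemma}

The proof is in the appendix.
Let $h\le1/(6n)$ be the reciprocal of an integer, and put $Q=(0,n)^n$ and $Q_h=h\mathbb Z^n\cap[0,n]^n$.
Define a weighted graph on $X_h=Y\sqcup(V\times Q_h)$ as follows.
\begin{itemize}
\item For each resting edge $bb'$ and each $\xi\in Q_h$, join $(b,\xi)$ to $(b',\xi)$ with length $12h$.
\item For each moving edge $e=(b,b')$ and each $\xi$ with $\xi,\xi+hv_e\in Q_h$, join $(b,\xi)$ to $(b',\xi+hv_e)$ with length $12h$.
\item Join each $(b,\xi)$ to each $y\in Y$ with length $|\xi-y|+1$, and join $y,y'\in Y$ with length $|y-y'|$.
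\end{itemize}
Edges of the first two kinds are called \emph{short} and are said to be \emph{based at} $\xi$.
Give $X_h$ the shortest path metric $\rho_h$.

\begin{lemma}\label{lem:iso}
$\rho_h(y,y')=|y-y'|$ for all $y,y'\in Y$.
\end{lemma}

\begin{proof}
It suffices to bound from below the length of a path from $y$ to $y'$ whose interior lies in $V\times Q_h$.
Suppose it enters at $(b,\xi)$, takes $\ell$ short edges, and leaves from $(b',\xi')$.
Lemma~\ref{lem:graph}(b) gives $|\xi-\xi'|\le12h(\ell+n)\le12h\ell+2$.
So its length is $|y-\xi|+12h\ell+2+|\xi'-y'|\ge|y-y'|$.
\end{proof}

\subsection{Passing to Small Perturbations}
We state the next step in a form that also covers lists.
Let $Z$ be a finite-dimensional normed space with points $z_y$ for $y\in Y$, and let $\beta:Z\to\R^n$ be linear with
\[|\beta z|\le\|z\|\quad\text{and}\quad\beta z_y=y.\]
For theorem~\ref{thm:recon}, we take $Z=\R^n$, $z_y=y$ and $\beta$ the identity.
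A $Z$-valued model $F$ on $X_h$ is accurate if $\E\|F(y)-z_y\|\le\eta$ for all $y\in Y$.

A seminorm $p$ on $Z$ is \emph{admissible} if $p\le\|\cdot\|$ and $p(z)=\E_\lambda|\lambda(z)|$ for an integrable random linear functional $\lambda$.
The Euclidean norm on $Z=\R^n$ is admissible, as one sees by taking $\lambda$ Gaussian.
Define a probability density on $Q$ by
\[\psi(\xi)=\prod_{i=1}^n\frac2n\sin^2\frac{\pi\xi_i}{n}.\]

\begin{lemma}\label{lem:limit}
Fix $n\ge n_0$, a number $0<K\le n/400$ and a closed set $\Gamma\subseteq Z$.
Suppose that for arbitrarily small $h$ there is an accurate $K$-robust model on $X_h$ with outputs in $\Gamma$.
Then there is $G\in BV$, with values in $\Gamma$ almost everywhere and derivative $DG=A\,|DG|$, such that
\begin{equation}\label{eq:trace}
\int_Q\psi\,\tr(\beta A)\,d|DG|\ge\frac n2
\end{equation}
and, for every finite family $\mathcal P$ of admissible seminorms,
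\begin{equation}\label{eq:energy}
\int_Q\psi\,\max_{p\in\mathcal P}\E_v\,p(Av)\,d|DG|\le8000K .
\end{equation}
\end{lemma}

The function $G$ is obtained by fixing the seed, averaging over the hidden state and letting $h\to0$.
Expansion forces the outputs at different hidden states to agree in the limit, so the averaging does not leave $\Gamma$.
The geometry of $\Gamma$ then restricts the derivative.

\begin{lemma}\label{lem:rank}
Let $\Gamma$ be a finite union of affine subspaces $\Gamma_j$ of $Z$, and let $G\in BV$ take values in $\Gamma$ almost everywhere.
At $|DG|$-almost every point, the range of $A$ is either spanned by a difference of two points of $\Gamma$ or contained in the linear subspace parallel to some $\Gamma_j$.
\end{lemma}

Both lemmas are proved in the appendix.
Together they give a lower bound on a finite input space.

\begin{lemma}\label{lem:finite}
Let $n\ge n_0$, let $\Gamma\subseteq\R^n$ be $q$-thin, and let $K=10^{-5}n/\sqrt q$.
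For all sufficiently small $h$, no accurate $K$-robust model on $X_h$ has its outputs in $\Gamma$.
\end{lemma}

\begin{proof}
Otherwise lemma~\ref{lem:limit} provides a function $G$.
By lemma~\ref{lem:rank}, the matrix $A$ has rank at most $q$ at $|DG|$-almost every point, so $\tr A\le\sqrt q\,\|A\|_F$.
If $a_1,\dots,a_n$ are the rows of $A$, then Jensen's inequality and~\eqref{eq:khin} give
\[\E_v|Av|\ge\Big(\sum_i\big(\E_v|\langle a_i,v\rangle|\big)^2\Big)^{1/2}\ge\|A\|_F/3 .\]
Hence $\tr A\le3\sqrt q\,\E_v|Av|$.
Now~\eqref{eq:trace} and~\eqref{eq:energy} yield $n/2\le24000\sqrt q\,K=0.24n$, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:recon}(a)]
By lemma~\ref{lem:iso} and~\eqref{eq:H}, each coordinate of $y\mapsto Hy$ is $2$-Lipschitz on $Y\subset X_h$.
Extending the coordinates separately~\cite{mcshane} gives a $2$-Lipschitz map $J_h:X_h\to(\R^k,\|\cdot\|_\infty)$ with $J_h(y)=Hy$.
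If $F$ is accurate and $K$-robust, then $F\circ J_h$ is accurate and $2K$-robust for every $h$.
Lemma~\ref{lem:finite} gives $2K>10^{-5}n/\sqrt q$.
\end{proof}

\subsection{Computing an Optimal Model}
The matching model estimates each pixel separately and then rounds the estimate with algorithm~\ref{alg:round}.
The algorithm compares each pixel with a random threshold, and leaves fractional only the pixels that are closest to their thresholds.

\begin{algorithm}[ht]
\caption{Round}\label{alg:round}
\begin{algorithmic}
\STATE {\bfseries Input:} $u\in[0,n]^n$, an integer $1\le q\le n$, a uniform seed $\theta\in(0,1)^n$.
\STATE {\bfseries Output:} $R_q(u)\in[0,n]^n$.
\STATE If $q=1$, return $(\lceil u_i-\theta_i\rceil)_{i=1}^n$.
\STATE Write $u_i=j_i+\theta_i+t_i$ with $j_i\in\mathbb Z$ and $t_i\in[-\frac12,\frac12)$.
\STATE Let $\tau$ be the $q$th smallest of $|t_1|,\dots,|t_n|$, which is almost surely positive.
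\STATE Set $r_i=j_i+\frac12+\frac12\max(-1,\min(1,t_i/\tau))$.
\STATE Return $r$ with each coordinate clipped to $[0,n]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
The point $R_q(u)$ is a convex combination of at most $q$ points of $Y$.
For $y\in Y$ we have $|R_q(y)-y|\le\sqrt n/2$ and $R_1(y)=y$.
For all $u,u'\in[0,n]^n$,
\[\E|R_q(u)-R_q(u')|\le3\sqrt{n/q}\,|u-u'| .\]
\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of theorem~\ref{thm:recon}(b)]
Let $g_i(x)$ be $\min_{y\in Y}(y_i+\|x-Hy\|_\infty)$, clipped to $[0,n]$.
Each $g_i$ is $1$-Lipschitz, and $g_i(Hy)=y_i$ by~\eqref{eq:H}.
So $g=(g_1,\dots,g_n)$ is $\sqrt n$-Lipschitz.
By lemma~\ref{lem:round}, $F=R_q\circ g$ has the required properties once $n\ge200$.
\end{proof}

\section{Relaxing Output Requirements}
An average of valid outputs may have no meaning, so a model might return the weighted list itself.
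A \emph{$q$-list} is a vector $\mu\in\R^Y$ whose entries sum to one, at most $q$ of them being nonzero.
Negative entries are allowed.
We give $Z=\R^Y$ the norm
\[\|\mu\|=\Big|\sum_y\mu(y)\Big|+\sup\Big\{\sum_y\varphi(y)\mu(y):\ \varphi\text{ is $1$-Lipschitz on $Y$},\ \varphi(0)=0\Big\}.\]
The distance between two probability vectors is then their earth mover distance.
The correct output on $Hy$ is the point mass $z_y=\delta_y$, and accuracy now means $\E\|F(Hy)-\delta_y\|\le\eta$.

\begin{theorem}\label{thm:lists}
For $n\ge n_0$ and $q\ge1$, every accurate $K$-robust model for the reconstruction task that outputs $q$-lists has $K\ge cn/\log(2q)$.
\end{theorem}

\begin{proof}
We may assume $0<2K\le n/400$.
The map $\beta\mu=\sum_y\mu(y)y$ satisfies $|\beta\mu|\le\|\mu\|$, and the $q$-lists form a finite union $\Gamma$ of affine subspaces.
Apply lemma~\ref{lem:limit} to the $2K$-robust models $F\circ J_h$.
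By lemma~\ref{lem:rank}, at $|DG|$-almost every point there is a set $S\subseteq Y$ with $2\le|S|\le2q$ such that all vectors in the range of $A$ are supported on $S$ and sum to zero.

For each set $S$ of such a size, take $T$ and $R:Y\to S$ from fact~\ref{fact:tree}, and root $T$ at $R(0)$.
For an edge $e$ of $T$, let $\ell_e$ be its length and $T_e$ the set of vertices below it.
Define
\[p_S(\mu)=\E_{T,R}\sum_{e}\ell_e\,\big|\mu(R^{-1}(T_e))\big| .\]
Then $p_S(\delta_0)=0$, and $p_S(\delta_y-\delta_{y'})=\E\,d_T(Ry,Ry')\le\kappa|y-y'|$ with $\kappa=C\log(2q)$.
By Kantorovich duality, $p_S\le\kappa\|\cdot\|$.
Hence $p_S/\kappa$ is admissible.

Let $w_e$ be the lower endpoint of $e$ minus its upper endpoint, so that $|w_e|\le\ell_e$.
If $\mu$ is supported on $S$ and sums to zero, telescoping along paths from the root gives $\beta\mu=\sum_e\mu(T_e)w_e$.
At a point with associated set $S$, define $a_e\in\R^n$ by $\langle a_e,u\rangle=(Au)(T_e)$.
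Then $\beta A=\sum_ew_ea_e^{\top}$, and~\eqref{eq:khin} gives
\[\tr(\beta A)\le\sum_e\ell_e|a_e|\le3\,\E_v\sum_e\ell_e\,|(Av)(T_e)| .\]
Averaging over the tree, $\tr(\beta A)\le3\,\E_v\,p_S(Av)$.
There are finitely many sets $S$, so~\eqref{eq:trace} and~\eqref{eq:energy} give $n/2\le3\kappa\cdot8000\cdot2K$.
\end{proof}

Theorem~\ref{thm:lists} also bounds ordinary Lipschitz extension into the normed space $Z$.
With $N=|Y|$, an extension whose values are affine combinations of $\exp((\log N)^{o(1)})$ of the given values has Lipschitz constant at least $(\log N)^{1-o(1)}$.

The output distance can be relaxed as well.
If a metric $d$ on $Y$ satisfies $|y-y'|/\gamma\le d(y,y')\le|y-y'|$, then a model that is $K$-robust for $d$ is $\gamma K$-robust for the Euclidean distance.
Any $Y$-valued model that fits the data therefore has $K\ge cn/\gamma$.
For example, $t$ times the angle between the vectors $(y,t)$ and $(y',t)$ tends to $|y-y'|$ as $t\to\infty$.
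So the lower bound of theorem~\ref{thm:price} also holds for a finite set of outputs under angular distance.

\section{Applications}\label{sec:apps}
\subsection{The $\ell_2$ Threat Model}
In the \emph{denoising task}, the input space is $\R^n$ with the Euclidean norm and the data set is $f(y)=y$ for $y\in Y$.
Accuracy is defined as before.

\begin{corollary}
Let $n\ge n_0$ and $1\le q\le n$.
The best robustness constant of an accurate model for the denoising task with outputs in a $q$-thin set is $\Theta(\sqrt{n/q})$.
\end{corollary}

\begin{proof}
The map $X_h\to\R^n$ that fixes $Y$ and sends $(b,\xi)$ to $\xi$ stretches each edge by at most $\sqrt n$.
Composing it with a $K$-robust model and applying lemma~\ref{lem:finite} gives $\sqrt n\,K>10^{-5}n/\sqrt q$.
For the upper bound, clip the input to $[0,n]^n$ and apply $R_q$.
\end{proof}

\subsection{The 0-Extension Problem}
An instance of 0-extension consists of a finite set $X$, nonnegative weights $\omega(x,x')$ on its pairs, and a metric $d$ on a set $S\subseteq X$ of terminals.
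The goal is to minimize $\sum\omega(x,x')\,d(Rx,Rx')$ over maps $R:X\to S$ that fix $S$ pointwise.
The metric relaxation minimizes $\sum\omega(x,x')\rho(x,x')$ over pseudometrics $\rho$ on $X$ that extend $d$.

\begin{corollary}
The worst-case integrality gap of the metric relaxation with at most $N$ terminals is $\Theta(\log N/\log\log N)$, even when the terminal metric is Euclidean.
\end{corollary}

\begin{proof}
The upper bound is due to~\cite{fhrt}.
For the lower bound, choose $n$ as in the proof of theorem~\ref{thm:price}, and take $S=Y$ and $X=X_h$ with $h$ small.
By lemma~\ref{lem:finite} with $\Gamma=Y$, every distribution over feasible maps $R$ stretches some pair by more than $10^{-5}n$ in expectation.
The minimax theorem gives a distribution $\nu$ on pairs of distinct points such that every feasible $R$ has
\[\sum\nu(x,x')\frac{|Rx-Rx'|}{\rho_h(x,x')}\ge10^{-5}n .\]
Use the weights $\omega=\nu/\rho_h$.
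By lemma~\ref{lem:iso}, $\rho_h$ is feasible for the relaxation, and its value is $1$.
\end{proof}

\section{Conclusion}
Moving from real-valued to metric-valued outputs costs a factor $\Theta(\log N/\log\log N)$ in robustness in the worst case.
No choice of architecture or defense avoids this cost, and it already appears for quantized images under $\ell_\infty$ attacks.

Three questions remain.
Our bounds concern expected output distance, and they do not exclude better certificates at one fixed confidence level.
The proof lets $h$ tend to zero, so it does not say how small the attacks must be for the full loss to appear.
Finally, theorem~\ref{thm:lists} becomes vacuous for lists of unrestricted length, so it does not determine the Lipschitz extension constant for general normed outputs.

\appendix

\section{Proof of Lemma~\ref{lem:graph}}
For every large prime $P\equiv1\pmod4$, Lubotzky, Phillips and Sarnak~\cite{lps} construct an $18$-regular graph with $P(P^2-1)/2$ or $P(P^2-1)$ vertices, girth at least $2\log_{17}P$, and second largest adjacency eigenvalue at most $2\sqrt{17}$.
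For large $n$ there is such a prime in $[17^n,2\cdot17^n]$.
The graph then has girth at least $2n$, and $17^{3n}/3\le|V|\le8\cdot17^{3n}$.

Let the moving edges be a maximal matching, directed arbitrarily.
The graph has $9|V|$ edges, and each of them meets $35$ edges, counting itself.
So the matching has at least $9|V|/35\ge|V|/4$ edges.
Choose the labels independently and uniformly.

For (a), the number of edges with a given label has mean $m\ge|V|/(4\cdot3^n)$.
By the Chernoff bound, some label appears fewer than $m/2$ times with probability at most $3^ne^{-m/8}=o(1)$.

For (b), fix a simple path with at most $n$ edges, and let $D$ be its signed sum of labels.
For a unit vector $a$, Hoeffding's inequality gives $\mathbb P[\langle a,D\rangle>6n]\le e^{-18n}$.
A $\frac12$-net of the sphere then gives $\mathbb P[|D|>12n]\le5^ne^{-18n}$.
There are at most $18^{n+1}|V|$ such paths, and $17^3\cdot18\cdot5<e^{14}$.
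So with probability $1-o(1)$ all of them have $|D|\le12n$.
Canceling the backtracking steps of a walk does not change its signed sum.
By the girth bound, it turns a walk with at most $n$ edges into a simple path.
Splitting a walk with $\ell$ edges into $\lceil\ell/n\rceil$ such pieces proves (b).

For (c), the Laplacian of a matching has norm at most $2$.
The Laplacian of the resting edges therefore has second smallest eigenvalue at least $18-2\sqrt{17}-2>2$.
Hence at least $2|U|\,|V\setminus U|/|V|$ resting edges leave any set $U\subseteq V$.
This is (c) for $u=\mathbf 1_U$.
Integrating over the level sets of a general $u$ and using the triangle inequality completes the proof.

\section{Proof of Lemma~\ref{lem:limit}}
Here $n$, $Z$ and the graph of lemma~\ref{lem:graph} are fixed, and $h\to0$ along a sequence for which the models exist.

\textbf{Fixing the seed.}
By the Cauchy--Schwarz inequality,
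\[\int_Q|\nabla\psi|\le\Big(\int_Q|\nabla\psi|^2/\psi\Big)^{1/2}=2\pi/\sqrt n .\]
So the weight $w=\psi+\frac{\sqrt n}{2\pi}|\nabla\psi|+n^{-n}$ is continuous and positive on the closed cube, and $\int_Qw\le3$.
Let $y(\xi)$ be a point of $Y$ nearest to $\xi$, so that $|\xi-y(\xi)|\le\sqrt n/2$.

For a realization $F$ of the model on $X_h$, write $\Delta F$ for its increment along a short edge.
Define a measure $\cE_h$ on $Q_h$ and a number $\mathcal D_h$ by
\[\cE_h(\{\xi\})=\frac{h^{n-1}}{|V|}\sum_{\substack{\text{short edges}\\ \text{based at }\xi}}\|\Delta F\|,\qquad
\mathcal D_h=\frac{h^n}{|V|}\sum_{b,\xi}w(\xi)\,\|F(b,\xi)-z_{y(\xi)}\| .\]
At most $9|V|$ short edges are based at any $\xi$, and each has $\E\|\Delta F\|\le12hK$.
Also $\rho_h((b,\xi),y(\xi))\le\sqrt n$, so $\E\|F(b,\xi)-z_{y(\xi)}\|\le K\sqrt n+\eta\le n^{3/2}/200$.
The sums $h^n\sum_\xi w(\xi)$ converge to $\int_Qw\le3$.
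By Markov's inequality, there is a realization in which both $\int w\,d\cE_h$ and $\mathcal D_h$ are at most three times their means.
For small $h$, this realization satisfies
\begin{equation}\label{eq:seed}
\int w\,d\cE_h\le1000K,\qquad\mathcal D_h\le n^{3/2}/20 .
\end{equation}
Fix it.
Since $w\ge n^{-n}$, the total mass of $\cE_h$ is bounded independently of $h$.

\textbf{Removing the hidden state.}
Put $G_h(\xi)=|V|^{-1}\sum_bF(b,\xi)$.
For a linear functional $\lambda$ on $Z$, define $\cE_h^\lambda$ like $\cE_h$, with $|\lambda(\Delta F)|$ in place of $\|\Delta F\|$.
Let $s(b,\xi)=|\lambda(F(b,\xi)-G_h(\xi))|$.
Lemma~\ref{lem:graph}(c) gives, for every $\xi\in Q_h$,
\begin{equation}\label{eq:poincare}
\sum_bs(b,\xi)\le\sum_{bb'\text{ resting}}|\lambda(F(b,\xi)-F(b',\xi))| .
\end{equation}
For a moving edge $e=(b,b')$ and points $\xi$ and $\xi'=\xi+hv_e$ of $Q_h$,
\[|\lambda(G_h(\xi')-G_h(\xi))|\le|\lambda(F(b',\xi')-F(b,\xi))|+s(b,\xi)+s(b',\xi').\]
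Let $\varphi\ge0$ be continuous on the closed cube.
Multiply the last inequality by $h^{n-1}\varphi(\xi)/|V|$ and sum over all such $e$ and $\xi$.
The moving edges form a matching, so each point of $V\times Q_h$ occurs at most once as an argument of $s$.
Moreover, $\varphi(\xi)=\varphi(\xi')+o(1)$ uniformly.
Using lemma~\ref{lem:graph}(a) on the left, and~\eqref{eq:poincare} and the bounded mass of $\cE_h$ on the right, we obtain
\begin{equation}\label{eq:discrete}
\E_v\sum_{\xi}h^{n-1}\varphi(\xi)\,|\lambda(G_h(\xi+hv)-G_h(\xi))|\le8\int\varphi\,d\cE_h^\lambda+o(1)\|\lambda\| .
\end{equation}
The sum runs over those $\xi$ with $\xi,\xi+hv\in Q_h$, and the $o(1)$ does not depend on $\lambda$.

\textbf{Taking the limit.}
Extend $G_h$ to $Q$ by making it constant on each cell $\xi+[0,h)^n$.
By~\eqref{eq:seed}, these functions are bounded in $L^1$.
Apply~\eqref{eq:discrete} with $\varphi=1$ and with $\lambda$ ranging over a basis of the dual of $Z$.
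Each standard basis vector of $\R^n$ occurs as $v$ with probability $3^{-n}$, so the total variations of the $G_h$ are bounded independently of $h$.
By fact~\ref{fact:bv}(a), we may pass to a subsequence on which $G_h\to G\in BV$ in $L^1$.
We may also assume that $\cE_h$ converges weakly to a measure $\cE$ on the closed cube, with $\int w\,d\cE\le1000K$.

For $\xi\in Q_h$, the distance from $G_h(\xi)$ to $\Gamma$ is at most $|V|^{-1}\sum_b\|F(b,\xi)-G_h(\xi)\|$.
Applying~\eqref{eq:poincare} to the same basis of functionals gives $\int_Q\operatorname{dist}(G_h,\Gamma)=O(h)$.
Since $\Gamma$ is closed, $G\in\Gamma$ almost everywhere.

\textbf{Proof of~\eqref{eq:energy}.}
Let $\varphi\ge0$ be continuous with compact support in $Q$.
For each $v$, the quotients $(G_h(\cdot+hv)-G_h)/h$ converge to $Av\,|DG|$ as distributions.
Lower semicontinuity of total variation gives
\[\int\varphi\,|\lambda(Av)|\,d|DG|\le\liminf_{h\to0}\sum_\xi h^{n-1}\varphi(\xi)\,|\lambda(G_h(\xi+hv)-G_h(\xi))| .\]
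Let $p=\E_\lambda|\lambda(\cdot)|$ be admissible, so that $\E_\lambda\cE_h^\lambda\le\cE_h$.
Average over $v$ and $\lambda$, and apply Fatou's lemma and~\eqref{eq:discrete}.
Since $\varphi$ is arbitrary, we get the following inequality of measures on $Q$:
\[\E_v\,p(Av)\,|DG|\le8\cE .\]
Partition $Q$ into Borel sets according to which $p\in\mathcal P$ maximizes $\E_v\,p(Av)$, and use the corresponding inequality on each set.
Integrating $\psi\le w$ gives~\eqref{eq:energy}.

\textbf{Proof of~\eqref{eq:trace}.}
For $\xi\in Q_h$ we have $|\beta G_h(\xi)-\xi|\le\|G_h(\xi)-z_{y(\xi)}\|+\sqrt n/2$.
By~\eqref{eq:seed} and convergence in $L^1$,
\[\int_Qw\,|\beta G(\xi)-\xi|\,d\xi\le\frac{n^{3/2}}{20}+\frac{3\sqrt n}2 .\]
The function $\psi$ is smooth and vanishes on $\partial Q$.
Integration by parts therefore gives
\begin{align*}
\int_Q\psi\,\tr(\beta A)\,d|DG|
&=-\int_Q\langle\nabla\psi,\beta G\rangle\,d\xi
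=n-\int_Q\langle\nabla\psi,\beta G-\xi\rangle\,d\xi\\
&\ge n-\frac{2\pi}{\sqrt n}\Big(\frac{n^{3/2}}{20}+\frac{3\sqrt n}2\Big)
=\Big(1-\frac\pi{10}\Big)n-3\pi .
\end{align*}
This is at least $n/2$ for $n\ge60$.

\section{Proof of Lemma~\ref{lem:rank}}
Since $\Gamma$ is closed, all approximate limits of $G$, including the one-sided ones, lie in $\Gamma$.
At jump points the claim follows from fact~\ref{fact:bv}(b).
Almost every other point lies in one of the finitely many sets $U_j=\{\tilde G\in\Gamma_j\}$.

Let $\lambda$ be a linear functional that is constant on $\Gamma_j$.
Then $\lambda\circ G$ has the same approximate limit at every point of $U_j$.
By fact~\ref{fact:bv}(c), $\lambda\circ A=0$ at $|DG|$-almost every point of $U_j$.
Applying this to a basis of such functionals shows that, at those points, the range of $A$ is parallel to $\Gamma_j$.

\section{Proof of Lemma~\ref{lem:round}}
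For $q=1$, the output lies in $Y$ and points of $Y$ are fixed.
Coordinate $i$ changes by $|u_i-u_i'|$ in expectation, so
\[\E|R_1(u)-R_1(u')|\le\|u-u'\|_1\le\sqrt n\,|u-u'| .\]

Now let $q\ge2$.
Call $i$ active if $|t_i|<\tau$.
There are at most $q-1$ active coordinates, and all other coordinates of $R_q(u)$ are integers.
So $R_q(u)$ lies in a face of the grid of dimension at most $q-1$.
By Carath\'eodory's theorem, it is a convex combination of at most $q$ points of $Y$.
If $u\in Y$, then $u_i=j_i+1$ when $t_i>0$ and $u_i=j_i$ when $t_i<0$.
In both cases $|r_i-u_i|\le\frac12$.

It remains to bound the expected change.
Clipping does not increase distances, so we follow the unclipped point $r$ along the segment $u+s\delta$, where $\delta=u'-u$ and $0\le s\le1$.
Almost surely no two coordinates meet their thresholds at the same $s$, so $\tau$ stays positive.
When $t_i$ wraps from $\frac12$ to $-\frac12$, the integer $j_i$ increases by one and $r_i$ is unchanged, because $\tau\le\frac12$.
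Thus $r$ is almost surely a Lipschitz function of $s$.

Fix $s$.
The numbers $2|t_i|$ are independent and uniform on $[0,1]$, and hence almost surely distinct.
Let $i^*$ be the index with $|t_{i^*}|=\tau$.
Inactive coordinates have derivative zero, and active coordinates satisfy
\[\Big|\frac{dr_i}{ds}\Big|^2\le\Big(\frac{|\delta_i|+|\delta_{i^*}|}{2\tau}\Big)^2\le\frac{\delta_i^2+\delta_{i^*}^2}{2\tau^2}.\]
The ranking of the $|t_i|$ is a uniform permutation independent of their sorted values.
Therefore
\[\E\Big[\Big|\frac{dr}{ds}\Big|^2\;\Big|\;\tau\Big]\le\frac{(q-1)|\delta|^2}{n\tau^2}.\]
The variable $2\tau$ has the $\mathrm{Beta}(q,n-q+1)$ distribution, so $\E[1/\tau]=2n/(q-1)$.
By Jensen's inequality,
\[\E\Big|\frac{dr}{ds}\Big|\le2\sqrt{\frac n{q-1}}\,|\delta|\le3\sqrt{\frac nq}\,|\delta| .\]
Integrating over $s$ completes the proof.

\end{document}
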